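\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{obs}[prop]{Observation}
\newtheorem{fact}[prop]{Fact}
\newtheorem{rem}[prop]{Remark}
\newtheorem{dfn}[prop]{Definition}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\WS}{\mathrm{WinningStrategy}}
\newcommand{\spare}{{\star}{\star}{\star}}

\title{A Short Proof that Generalized Wordle is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of Rosenbaum's theorem that deciding whether a Wordle instance has a winning strategy is NP-complete. As in that theorem, the alphabet, the words and the number of guesses are part of the input. Our reduction needs only three-letter words, with a single list serving for both guesses and targets. A separate short argument shows that two-letter words suffice.
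\end{abstract}

\section{Introduction}
\label{sec:intro}

In Wordle, a player tries to name a hidden word within a fixed number of guesses. After each guess, every letter of the guess is marked as correctly placed, misplaced, or absent. The problem $\WS$ takes as input an alphabet, a list of allowed guesses, a list of possible targets and a number $g$. It asks whether the player can be sure to name the target within $g$ guesses. Rosenbaum~\cite{R22} proved that this problem is NP-complete.

Our main result is a simpler proof of that theorem (Theorem~\ref{thm:main}). For hardness, we take an instance of exact cover by $3$-sets, write each triple as a three-letter word, and add the word $xxx$ for every element $x$ and for one spare letter. Guessing a cover reveals which letters the target contains, and this determines the target. Conversely, a player who is always told ``absent'' must try every letter. For membership in NP, the certificate is a record of the games played against the possible targets. The only outside result used is the NP-completeness of exact cover by $3$-sets.

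After the proof is complete, we show separately that the problem is also hard for words of length two (Proposition~\ref{prop:two}). For length one it is trivial.

\subsection{Related Work}

We know of three earlier hardness proofs.
\begin{itemize}
\item Rosenbaum~\cite{R22} doubles a graph to obtain a dominating set problem with a parity promise. He builds words with one position per edge and computes the response for every pair of words.
\item Lokshtanov and Subercaseaux~\cite[Theorem~1]{LS22}, working independently, first prove the hardness of an intermediate problem, Almost Set Cover. They build two kinds of words with one position per element and analyze the two kinds of targets separately. This also gives $W[2]$-hardness.
\item The same authors~\cite[Theorem~2]{LS22} treat words of length five. That reduction loses an additive constant, which they absorb using the hardness of approximating domination in $4$-regular graphs. This also gives hardness of approximation.
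\end{itemize}
We do not revisit the parameterized and approximation results.

Each of these proofs arranges for \emph{one} response to identify the target, or nearly so. We let the player guess the entire cover and then read the responses \emph{together}. The positions of letters then play no role, so the sets themselves can serve as words. The spare letter accounts exactly for the final guess, so no promise, intermediate problem or approximation gap is needed. Likewise, the membership proof in~\cite{R22} normalizes a strategy to make only informative queries, builds its tree, and bounds the tree's size by counting leaves. We keep the idea of using a strategy as the certificate, but need none of those steps.

Several ingredients are borrowed. The adversary who always answers ``absent'' is used in~\cite{R22,LS22}, and earlier for Hangman by Barbay and Subercaseaux~\cite{BS20}. The Wordle construction closest to ours is the five-letter one of~\cite{LS22}, which already combines constant words with words that spell out sets. Reducing from exact cover by $3$-sets, with triples and singletons as tests and with spare elements added, goes back to Hyafil and Rivest's work on decision trees~\cite{HR76}.

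\section{Preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{R22}.

\begin{dfn}
  A \dft{Wordle instance} is a tuple $(\Sigma, d, D, W, g)$, where $\Sigma$ is a finite alphabet, $d$ and $g$ are positive integers, and $W \subseteq D \subseteq \Sigma^d$. Queries come from the \dft{dictionary} $D$ and targets from the \dft{word list} $W$. The sets are given as explicit lists.
\end{dfn}

\begin{dfn}
  The \dft{response} to a query $u$ when the target is $w$ is the string $r = \Omega_w(u) \in \set{0,1,2}^d$ defined as follows. If $u_i = w_i$, then $r_i = 2$. Otherwise, $r_i = 1$ if
  \begin{equation}
    \label{eqn:oracle}
    \abs{\set{j \leq i : u_j = u_i,\ u_j \neq w_j}} \;\leq\; \abs{\set{j : w_j = u_i,\ u_j \neq w_j}},
  \end{equation}
  and $r_i = 0$ if not.
\end{dfn}

\begin{dfn}
  A \dft{history} is a finite sequence of pairs in $D \times \set{0,1,2}^d$. A \dft{strategy} maps each history to a next query in $D$. It is \dft{winning} if, for each target $w \in W$, it queries $w$ within $g$ rounds when its queries are answered by $\Omega_w$. The problem $\WS$ asks whether a given instance has a winning strategy.
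\end{dfn}

The reductions use only the following property of the responses.

\begin{obs}
  \label{obs:letters}
  Let $r = \Omega_w(u)$. If the letter $u_i$ does not occur in $w$, then $r_i = 0$. The converse holds when $u$ has no repeated letter.
\end{obs}
\begin{proof}
  Both claims are clear if $u_i = w_i$, so let $u_i \neq w_i$. If $u_i$ does not occur in $w$, the left side of~\eqref{eqn:oracle} is positive and the right side is $0$. If $u_i$ occurs in $w$ and only once in $u$, the left side is $1$ and the right side is positive.
\end{proof}

\section{NP-Completeness}
\label{sec:hardness}

\begin{thm}
  \label{thm:main}
  $\WS$ is NP-complete. It remains so when restricted to instances with $D = W$ and $d = 3$.
\end{thm}

We reduce from \dft{exact cover by $3$-sets}.

\begin{fact}[{\cite[Problem SP2]{GJ79}}]
  \label{fact:x3c}
  Given a set $U$ of size $3q$ and a family $\mathcal{F}$ of $3$-element subsets of $U$, it is NP-complete to decide whether some $q$ members of $\mathcal{F}$ cover $U$.
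\end{fact}

\begin{lem}
  \label{lem:hardness}
  $\WS$ is NP-hard, even when $D = W$ and $d = 3$.
\end{lem}
\begin{proof}
  Let $U = \set{1, \ldots, 3q}$ and $\mathcal{F}$ be as in Fact~\ref{fact:x3c}. Put $\Sigma = U \cup \set{\star}$, where $\star$ is a new letter, and
  \[
    D = W = \set{abc : \set{a,b,c} \in \mathcal{F},\ a < b < c} \cup \set{xxx : x \in \Sigma},
    \qquad g = q + 1.
  \]
  This instance can be written down in polynomial time.

  Suppose $q$ members of $\mathcal{F}$ cover $U$. Query their $q$ words. By Observation~\ref{obs:letters}, the responses reveal the set of letters of $U$ that occur in the target. This set determines the target: it is $\set{a,b,c}$ for $abc$, it is $\set{x}$ for $xxx$ with $x \in U$, and it is empty for $\spare$. So one more query wins.

  Conversely, take a winning strategy and answer \texttt{000} to each of its first $q+1$ queries. Every letter $x \in \Sigma$ occurs in one of these queries. Otherwise, by Observation~\ref{obs:letters}, this would be exactly the game played against the target $xxx$, and the strategy would lose it. In particular one query is $\spare$, the only word containing $\star$. The other $q$ queries contain all $3q$ letters of $U$ in their $3q$ positions, so none of them repeats a letter. Hence they spell $q$ members of $\mathcal{F}$ that cover $U$.
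\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Given Lemma~\ref{lem:hardness}, it suffices to give a polynomial-time verifier for arbitrary instances. If $g \geq \abs{W}$, the verifier accepts, since the player can query every word of $W$. So assume $g < \abs{W}$.

  A certificate is a table that assigns queries in $D$ to at most $g\abs{W}$ distinct histories, each of length less than $g$. It has polynomial size. It defines a strategy, by querying a fixed word on all unlisted histories. The verifier plays this strategy against each $w \in W$ for up to $g$ rounds and accepts if it wins every game. This takes polynomial time, and acceptance implies that a winning strategy exists.

  Conversely, a winning strategy is consulted on at most $g$ histories for each of the $\abs{W}$ targets. The table of its queries on these histories reproduces all of its games, so the verifier accepts it.
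\end{proof}

\begin{rem}
  The verifier uses $D$ only to check that the queries in the table belong to it. We therefore also recover the extension in~\cite{R22}: the problem stays in NP when $W$ is listed explicitly but $D \supseteq W$ is given by a polynomial-time membership test.
\end{rem}

\subsection{Two-Letter Words}

This subsection is not needed for Theorem~\ref{thm:main}. It lowers the word length at the cost of an inexact count of guesses. We absorb the error by taking disjoint copies of a graph, extending the doubling used in~\cite{R22}.

An \dft{edge dominating set} of a simple graph is a set of edges whose endpoints meet every edge. Yannakakis and Gavril~\cite{YG80} proved that it is NP-complete to decide, given a graph $G$ and an integer $k$, whether $G$ has an edge dominating set of size at most $k$.

\begin{prop}
  \label{prop:two}
  $\WS$ is NP-complete when restricted to instances with $D = W$ and $d = 2$.
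\end{prop}
\begin{proof}
  Membership in NP was shown above. Let $G$ have $m$ edges, and assume without loss of generality that $1 \leq k \leq m$. Let $H$ consist of $m$ disjoint copies of $G$. Take the vertices of $H$ as letters, let $D = W$ contain one two-letter word for each edge of $H$, listing its endpoints in either order, and put $g = mk + m - 1$.

  Suppose $G$ has an edge dominating set of size at most $k$. Query the copies of its edges until a response differs from \texttt{00}. By Observation~\ref{obs:letters}, this happens within $mk$ queries, and the target then shares a vertex with the last query. So the target lies in the same copy of $G$. If it has not been guessed yet, querying the other $m - 1$ edges of that copy wins.

  Conversely, answer \texttt{00} to the first $g$ queries of a winning strategy. These queries form an edge dominating set of $H$, since the strategy would lose against any edge disjoint from all of them. As $g < m(k+1)$, some copy of $G$ contains at most $k$ of them, and these form an edge dominating set of that copy.
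\end{proof}

When $d = 1$, a response says only whether the query is the target, so a winning strategy exists if and only if $g \geq \abs{W}$. Thus, unless $\mathrm{P} = \mathrm{NP}$, two is the least word length at which the problem is NP-hard.

\section{Conclusion and Questions}
\label{sec:conclusion}

The hardness of Wordle requires neither long words nor the distinction between correctly placed and misplaced letters. Our reductions do use an unbounded alphabet. Unless $\mathrm{P} = \mathrm{NP}$ this cannot be avoided, since for $D = W$ and a fixed alphabet the problem is solvable in polynomial time~\cite[Theorem~3]{LS22}. We end with two questions from the earlier papers that are not addressed here.
\begin{enumerate}
\item Is $\WS$ fixed-parameter tractable with parameter $\abs{\Sigma}$~\cite{LS22}?
\item Given a probability distribution on $W$, how hard is it to minimize the expected number of guesses~\cite{R22}?
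\end{enumerate}

\begin{thebibliography}{9}

\bibitem{BS20}
J.~Barbay and B.~Subercaseaux.
\newblock The computational complexity of Evil Hangman.
\newblock In \emph{10th International Conference on Fun with Algorithms}, 2020. arXiv:2003.10000.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\newblock \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
\newblock W.~H. Freeman, 1979.

\bibitem{HR76}
L.~Hyafil and R.~L. Rivest.
\newblock Constructing optimal binary decision trees is NP-complete.
\newblock \emph{Information Processing Letters}, 5(1):15--17, 1976.

\bibitem{LS22}
D.~Lokshtanov and B.~Subercaseaux.
\newblock Wordle is NP-hard.
\newblock In \emph{11th International Conference on Fun with Algorithms}, LIPIcs 226, pages 19:1--19:8, 2022. Theorem numbers refer to arXiv:2203.16713.

\bibitem{R22}
W.~Rosenbaum.
\newblock Finding a winning strategy for Wordle is NP-complete.
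\newblock arXiv:2204.04104, 2022.

\bibitem{YG80}
M.~Yannakakis and F.~Gavril.
\newblock Edge dominating sets in graphs.
\newblock \emph{SIAM Journal on Applied Mathematics}, 38(3):364--372, 1980.

\end{thebibliography}

\end{document}
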